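# WHEN DOES GRADUAL WITHDRAWAL INHERIT FULL FINE-TUNING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradual withdrawal trains a small prompt while a fine-tuned backbone is moved back to its pretrained weights. Its existing analysis assumes a strongly convex tube around a branch of minimizers and does not compare the final prompt with the fine-tuned model. We prove such a comparison with no convexity assumption. On every smooth feed-forward network, and for every fine-tuning update, local descent with a growing norm budget brings prompts of $m$ token pairs to within $O(1/m)$ of the fine-tuned risk. For rank-$m$ adapters, the excess risk per matrix is $\beta A^2/(2(m-1))$, where $A$ is the nuclear norm of the update and $\beta$ is the sharpness. No rank-$m$ adapter, however it is found, can guarantee less than $\beta A^2/(2m)$. Two oracle separations show that the training path is a computational resource. Fine-tuning followed by withdrawal can be exponentially faster than every method confined to the frozen backbone. Moreover, inheriting a given teacher can require visiting any prescribed number of intermediate backbones in order. The main theorem places prompts, with their own softmax, beside each tuned matrix. For unmodified visual prompt tuning, we prove a global bound that retains a residual term.

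## 1 INTRODUCTION

Parameter-efficient methods adapt one shared backbone to many tasks by storing a few prompt tokens or low-rank factors per task (Jia et al., 2022; Hu et al., 2022). They can fall short of full fine-tuning (FT) for two reasons. The small model may be unable to express a good solution, or training may fail to find one.

Anonymous (2026) address the second problem with *gradual withdrawal*. They fine-tune the backbone and then train visual prompts while scaling the fine-tuning update down to zero. They report large gains over direct visual prompt tuning (VPT), logit distillation, an abrupt return, and a shuffled path.

However, their analysis is local. It assumes that a branch of strongly convex minimizers spans the whole path, and shows that gradient descent tracks it. A nonconvex loss need not have such a branch. Even when it does, tracking does not show that the end of the branch is good, or that other methods would miss it. This leaves a basic question open: *does local training along the path recover the risk of full fine-tuning, and can the path be necessary?*

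To answer it, we track the value of the loss. Each small withdrawal raises the loss at a rate controlled by the gradient with respect to the backbone weights. If that gradient is large, a lightly used prompt token provides a descent direction. We let the prompt's norm budget grow at the rate at which the update is removed. The added budget then pays for the rise in loss, up to a term of order $1/m$.

We make three contributions. First, we prove an inheritance theorem for smooth networks of any depth, with no linearization, convexity, or low-rank assumption on the update (Theorem 2). Second, we show that for low-rank adapters its bound matches the worst-case limit of what the adapter can express, including the leading constant (Proposition 3). Third, we prove exponential separations from frozen-backbone training (Theorem 4) and from distillation, abrupt return, and paths that skip or reverse stages (Theorem 5).

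## 2 RELATED WORK

**Visual Prompt Tuning.** Prompts can be universal approximators (Hsu & Lai, 2026), yet a prefix cannot change the relative attention among content tokens within its layer (Petrov et al., 2024). These results concern expressivity, whereas ours concern training. Reading prompts through a separate softmax follows LLaMA-Adapter and CVPT (Zhang et al., 2023; Huang et al., 2025). The common description of prefixes and low-rank adapters is due to He et al. (2022).

**Training Paths and Full-Model Guidance.** Classical continuation follows a regular branch of solutions (Allgower & Georg, 2003), and Gargiani et al. (2020) analyze homotopy SGD under a local Polyak–Łojasiewicz condition. Guo et al. (2025) bound the error of annealed Langevin sampling by the action of its path, without isoperimetry. Theorem 1 is an optimization analogue of that idea. Panigrahi et al. (2025) show that intermediate teacher checkpoints help distill sparse parities. Theorem 5 builds on the Fourier argument for the statistical-query hardness of parity (Kearns, 1998; Blum et al., 1994).

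**Parameter-Efficient Fine-Tuning.** Jang et al. (2024) rule out spurious LoRA minima in a linearized network, and Nguyen-Chi et al. (2026) study how the rank constraint shapes the regularized landscape. The closest result for nonlinear networks is that of Kim et al. (2025). It assumes restricted strong convexity and a nearly low-rank minimizer, and still permits spurious solutions of full adapter rank. For linear adapters, our curvature lemma is a variant of their spectral bound at second-order stationary points, an argument also used by Journée et al. (2010). Rates of order $\beta A^2/m$ are known for existence, by Maurey's sampling argument (Pisier, 1981), and for greedy minimization of *convex* losses (Shalev-Shwartz et al., 2011). Our new step is the moving budget, which lets local descent attain this rate on nonconvex losses.

## 3 PRELIMINARIES

**Models and path.** Let $\theta_0$ be the pretrained weights, $\Delta\theta$ the FT update, and $\theta(\alpha)=\theta_0+\alpha\Delta\theta$. With prompt parameters $z$, the risk is
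$$R(z,\alpha)=\mathbb E\,\ell\big(h_{\theta(\alpha),z}(X),y\big)\ge 0 .$$
The expectation may be empirical or over the population. Inputs and labels are bounded, and the loss and all network operations are smooth. This includes transformers with softmax attention, GELU, and LayerNorm with a positive stabilizer. The head is fitted at $\alpha=1$ and then held fixed. The deployed risk is $R(z,0)$, and $R_{\rm FT}$ is the teacher's risk.

**Prompt sites.** A *site* reads a vector $x$ at each token position and adds $u(x)$ to a later activation. Sites are indexed by $s$ and ordered so that each read depends only on the writes of earlier sites. The prompt at a site consists of $m$ mirrored pairs $\pm(k_j,v_j)$ of key–value tokens. Softmax attention over them, with temperature $\gamma$ and output gain $\gamma m$, gives
$$u(x)=\frac{\gamma\sum_{j=1}^m v_j\sinh(k_j\cdot x/\gamma)}{m^{-1}\sum_{j=1}^m\cosh(k_j\cdot x/\gamma)} . \tag{1}$$
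We also allow the limit $\gamma=\infty$. This is the rank-$m$ adapter $u(x)=\sum_j v_jk_j^\top x$, which we call the *linear* case. The size of the prompt at site $s$ is $N_s=\frac12\sum_j(\|k_j\|^2+\|v_j\|^2)$.

**Smoothness.** Given bounds $B_s$, let $\mathcal Z=\{z:N_s\le B_s\text{ for all }s\}$. Reads are scaled to have norm at most one on $\mathcal Z\times[0,1]$. Let $R_s'[f]$ and $R_s''[f,f]$ be the first two variations of the risk when a function $f$ is added to $u$ at site $s$. Identifying a matrix $D$ with the map $x\mapsto Dx$, define the gradient $G_s$ by $\langle G_s,D\rangle=R_s'[D]$. Let $L,\beta,H\ge0$ satisfy
$$|R_s'[f]|\le L\|f\|_\infty,\quad |R_s''[f,f]|\le L\|f\|_\infty^2,\quad R_s''[D,D]\le\beta\|D\|_F^2,\quad |\partial_\alpha^2R|\le H \tag{2}$$
on $\mathcal Z\times[0,1]$, where $\|f\|_\infty$ is the supremum over the unit ball. Appendix B.1 shows that these constants exist and can be chosen independently of $m$.

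**Cost of an update.** The update has *costs* $A_s\ge0$ and *residual* $\varepsilon_0\ge 0$ if
$$|\partial_\alpha R|\le\sum_sA_s\|G_s\|_{\rm op}+\varepsilon_0\qquad\text{on }\mathcal Z\times[0,1]. \tag{3}$$
In particular, $\varepsilon_0=0$ if, at each $(z,\alpha)$, linear maps of nuclear norm at most $A_s$ inserted at the sites reproduce the first-order output change $\partial_\alpha h$. These maps may depend on $(z,\alpha)$, and the learner need not know them.

## 4 METHOD

### 4.1 A global bound for unmodified withdrawal

We begin with plain SGD and an arbitrary prompt architecture, including ordinary VPT. For $V>0$, define
$$e_V(z,\alpha)=\min_{\|v\|\le V}\mathbb E\,\|\partial_\alpha h-(\partial_zh)v\| .$$
This is an infinitesimal, norm-constrained version of the prompt-control diagnostic of Anonymous (2026).

**Theorem 1 (first-order inheritance).** *Let $\ell$ be cross-entropy. Suppose that, for all $z$ and $\alpha$, $\nabla_zR$ is $L_z$-Lipschitz in $z$ and $|\partial^2_\alpha R|\le H$. Fix any schedule $\alpha_0=1,\alpha_1,\dots,\alpha_T=0$ in $[0,1]$, and put $\delta_t=|\alpha_t-\alpha_{t+1}|$. Obtain $z_{t+1}$ from $z_t$ by one unbiased SGD step at $\alpha_{t+1}$, with step size $\eta\le1/L_z$ and variance at most $\sigma^2$. Then*
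$$\mathbb E R(z_T,0)\le R(z_0,1)+\sqrt2\sum_t\delta_t\,\mathbb E e_V(z_t,\alpha_{t+1})+\frac12\Big(\frac{V^2}{\eta}+H\Big)\sum_t\delta_t^2+\frac{L_z\sigma^2\eta^2T}{2}.$$

The smoothness hypothesis holds for deep VPT. Each prompt token enters only through LayerNorm, whose values and derivatives are bounded. For linear and cosine schedules, $\sum_t\delta_t^2=O(1/T)$, so $\eta=T^{-2/3}$ makes the last two terms $O(T^{-1/3})$. The same sum equals $1$ for an abrupt return and is of order $T$ for a shuffled path.

The residual $e_V$ is the remaining obstacle. A short prompt has few tangent directions, and the update need not lie near their span. We remove this term by using curvature.

### 4.2 Withdrawal with a growing budget

Fix a slack $\zeta>0$ and put $B_s=A_s+2\zeta$. Define
$$F(z,\alpha)=R(z,\alpha)+\sum_s\psi\big(N_s-\zeta-(1-\alpha)A_s\big),\qquad \psi(t)=M\,(t_+/\zeta)^3, \tag{4}$$
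where $t_+=\max(t,0)$ and $M$ is specified below. The penalty is a weight decay that switches on when a prompt exceeds its current budget.

Start from any $z_0$ with all $N_s\le\zeta$, such as $z_0=0$ or the result of a warm-up. Put $\alpha_k=1-k/K$. For $k=0,\dots,K-1$, run any descent method from $z_k$ to a point $z_{k+1}$ satisfying
$$F(z_{k+1},\alpha_k)\le F(z_k,\alpha_k),\qquad \nabla_z^2F(z_{k+1},\alpha_k)\succeq-\tau I. \tag{5}$$
Deploy $z_K$ on $\theta_0$. The optimizer uses only derivatives with respect to the prompt. Besides these, it needs only the scalar bounds above.

### 4.3 Why the prompt inherits fine-tuning

For softmax prompts, put $w_s=\sqrt{2B_s}/\gamma_s$. Define
$$\mathcal E=\begin{cases}\displaystyle\frac{L}{m}\sum_sA_s\,(32B_s+10\,w_s\sinh w_s)&\text{for softmax prompts},\\[3mm]\displaystyle\frac{\beta}{2(m-1)}\sum_sA_s(A_s+4\zeta)&\text{in the linear case}.\end{cases}$$

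**Theorem 2 (inheritance).** *Assume (3) and $m\ge2$. For softmax prompts, assume also $m\ge2w_s\sinh w_s$ for all $s$. Given $\varepsilon>0$, set $M=R(z_0,1)+\mathcal E+\varepsilon_0+\varepsilon$, and choose $\tau>0$ and $K\ge 1$ with*
$$\tau\sum_sA_s\le\frac\varepsilon2,\qquad K\ge\frac1\varepsilon\Big(H+\frac{6M}{\zeta^2}\sum_sA_s^2\Big).$$
*Then every sequence satisfying (5) obeys*
$$R(z_K,0)\le R(z_0,1)+\mathcal E+\varepsilon_0+\varepsilon .$$
*Such a sequence can be computed with at most $12M\Lambda^2/\tau^3$ negative-curvature steps over all stages together. Here $\Lambda\ge\tau$ is a Lipschitz constant in $z$ for $\nabla_z^2F$ within distance one of $\mathcal Z$.*

At the *default temperature* $\gamma_s=\max(1,\sqrt{2B_s})$, every $m\ge3$ is allowed and $\mathcal E\le56L\sum_sA_sB_s/m$.

**Corollary (full fine-tuning).** *Place a site beside every matrix $W_s$ that fine-tuning changes, and let $r_s$ bound the norm of its input. Then (3) holds with $\varepsilon_0=0$ and $A_s=r_s\|\Delta W_s\|_*$. Starting from $z_0=0$ with the teacher's head, softmax prompts at the default temperature reach*
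$$R(z_K,0)\le R_{\rm FT}+\frac{56L}{m}\sum_sA_s(A_s+2\zeta)+\varepsilon .$$

The corollary covers all parameters of a transformer, including its attention weights. Biases act on a constant coordinate, LayerNorm gains are diagonal matrices, and position embeddings act on one-hot codes. Width and sample size affect the token count only through $L$ and the $A_s$. Theorem 2 starts from the risk after warm-up, so it also preserves any improvement that warm-up makes on the teacher, up to the same error.

**Proposition 3 (optimality).** *For all $\beta,A>0$ and integers $D>m$, there is a one-site model with sharpness $\beta$, cost $A$, and zero residual in which every prompt of $m$ pairs, at any temperature, satisfies*
$$R(z,0)\ge R_{\rm FT}+\frac{\beta A^2}{2}\Big(\frac1m-\frac1D\Big).$$

Letting $\zeta,\varepsilon\to0$ and $D\to\infty$, the upper and lower bounds for rank-$m$ adapters are $\beta A^2/(2(m-1))$ and $\beta A^2/(2m)$. *With one extra rank, local descent along the path has a worst-case guarantee as good as that of exhaustive search.*

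## 5 SEPARATIONS

We now ask whether the fine-tuning stage and the intermediate backbones can be dispensed with. In general, neither can.

### 5.1 Temporary parameters can save exponential time

**Theorem 4 (separation from frozen-backbone training).** *For every $D\ge2$, there is a model with $D^2+D$ weights, a site beside each weight matrix, and a random task such that:*

*(a) Full fine-tuning by gradient flow reaches risk at most $3/D^2$ in time $O(D^2)$.*

*(b) For $\varepsilon\in(0,1)$, withdrawal from this teacher reaches risk at most $3/D^2+\varepsilon$ with $m=O(1/\varepsilon)$, in $\mathrm{poly}(D,1/\varepsilon)$ steps.*

*(c) Suppose an algorithm accesses the task through exact values and derivatives, of all orders, of $R(\cdot,0)$. If it queries $Q$ prompts and outputs one more, all with $m\le D/2$, then its risk is at least $1$ except with probability $(Q+1)e^{-D/4}$.*

Thus a prompt of constant length can be easy to train through weights that are later discarded, although far longer prompts are exponentially hard to train directly.

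### 5.2 Every stage of the path can be necessary

Fix integers $J,d\ge1$. The input $X=(x^1,\dots,x^J)$ and a hidden string $\omega=(\omega^1,\dots,\omega^J)$ are independent and uniform on $(\{0,1\}^d)^J$. The label is $y=(-1)^{\omega\cdot X}$. Let $\mathrm{ramp}$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The backbone is the MLP
$$g(X)=\sum_{j\le J,\ i\le d}\mathrm{ramp}\big((WX)_{ji}-j+1\big),\qquad W_0=0,\quad W_{\rm FT}=J\,\mathrm{diag}(\omega).$$
Write $g_\alpha$ for its output at $\theta(\alpha)$. A single site reads $X/\sqrt{Jd}$ and adds a scalar $u$ to $g_\alpha$. The network outputs $e^{i\pi(g_\alpha+u)}\in\mathbb C$, and the loss is half the squared distance to $y$. Hence
$$R=1-\mathbb E\big[y\cos\pi(g_\alpha+u)\big],\qquad R_{\rm FT}=0.$$

A learner knows the architecture and $\theta_0$ and has unlimited computation. It makes adaptive queries of the following kinds, with $|\varphi|\le1$. Each answer carries independent $\mathcal N(0,\nu^2)$ noise.

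| Query | Quantity | What it covers |
|---|---|---|
| Data | $\mathbb E\,\varphi(X,y)$ | Direct tuning, distillation, and abrupt return, with any loss |
| Risk at $\alpha$ | $\mathrm{Re}\,\mathbb E[\varphi(X)\,y\,e^{i\pi g_\alpha}]$, with $\varphi$ complex | The risk and its prompt derivatives, for any prompt length |
| Output at $\alpha$ | $\mathbb E\,\varphi(X,y,e^{i\pi g_\alpha})$ | Any loss and any head on the output at $\theta(\alpha)$ |

Data queries cover both endpoints because $e^{i\pi g_0}=1$ and $e^{i\pi g_1}=y$. A learner *succeeds* if it outputs a classifier of any form with accuracy at least $\frac12+\nu$. Let $I_j=(\frac{j-1}J,\frac jJ)$.

**Theorem 5 (a hierarchy of paths).** *For a learner making at most $Q$ queries, put $p=(Q+1)2^{-d/2}/(2\nu)$.*

*(a) Budgeted withdrawal reaches risk and classification error at most $\varepsilon$ with probability at least $0.99$, using $\mathrm{poly}(J,d,1/\varepsilon)$ tokens and risk queries. This holds whenever $\nu$ is below an inverse polynomial in the same parameters.*

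*(b) For any learner, the probability that it succeeds while leaving some interval $I_j$ unqueried is at most $Jp$.*

*(c) For any learner using data and risk queries, the probability that it succeeds without querying $I_J,I_{J-1},\dots,I_1$ in this order, as a subsequence, is at most $p$.*

Take $J=\mathrm{poly}(d)$ and $\nu=2^{-d/8}$. Withdrawal succeeds with polynomially many queries. Direct tuning, distillation, abrupt return, and every method using fewer than $J$ intermediate backbones stay at chance even after $2^{d/8}$ queries.

### 5.3 Scope

The corollary uses more prompt sites than ordinary VPT, and it uses the penalty (4). For the unmodified method we have only Theorem 1, and we do not prove that its residual is small. The smoothness constants can grow quickly with depth. All bounds concern the risk being optimized, so they do not explain generalization from a small, reused training set.

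When every changed matrix has a site and $\Delta\theta$ can be read, Maurey sampling also constructs an adapter with error $O(1/m)$. Theorem 2 shows that local training attains this rate, and it also applies when the changed weights have no site of their own, as in Theorem 5.

Both separations use constructed tasks and oracle access. The teacher is trained on the task in Theorem 4, but is supplied in Theorem 5. Theorem 5(c) does not exclude a shuffled path long enough to contain an ordered pass.

## 6 CONCLUSION

Inheriting a fine-tuned model does not require a convex basin or a continuous branch of minimizers. With a norm budget that grows as the update is withdrawn, local descent preserves the fine-tuned risk up to $O(1/m)$ on any smooth network. For low-rank adapters, the leading constant is optimal. There are also tasks on which removing the fine-tuning stage, or any one stage of the return, raises the cost of training from polynomial to exponential.

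# Technical Appendices

## A FIRST-ORDER INHERITANCE

**Proof of Theorem 1.** The gradient of cross-entropy in the logits has norm at most $\sqrt2$. For any $v$,
$$\partial_\alpha R=\nabla_zR\cdot v+\mathbb E\big[\nabla_h\ell\cdot(\partial_\alpha h-(\partial_zh)v)\big].$$
Hence $|\partial_\alpha R|\le V\|\nabla_zR\|+\sqrt2\,e_V$. Put $a_t=\|\nabla_zR(z_t,\alpha_{t+1})\|$. Taylor expansion about $\alpha_{t+1}$ gives
$$R(z_t,\alpha_{t+1})\le R(z_t,\alpha_t)+\delta_tVa_t+\sqrt2\,\delta_te_V(z_t,\alpha_{t+1})+H\delta_t^2/2 .$$
Since $\eta\le1/L_z$, smoothness gives
$$\mathbb E[R(z_{t+1},\alpha_{t+1})\mid z_t]\le R(z_t,\alpha_{t+1})-\eta a_t^2/2+L_z\eta^2\sigma^2/2 .$$
Add the two inequalities, use $\delta_tVa_t-\eta a_t^2/2\le V^2\delta_t^2/(2\eta)$, take expectations, and sum over $t$. □

## B INHERITANCE WITH A GROWING BUDGET

### B.1 The constants do not depend on the prompt length

Write (1) as $u=n/Z$, with $n$ its numerator and $Z\ge1$ its denominator. Suppose $N\le B$ and $\|x\|\le1$, and put $w=\sqrt{2B}/\gamma$. Then $\|k_j\|/\gamma\le w$ and $\sum_j\|v_j\|\|k_j\|\le B$. Consequently, for $i\ge1$,
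$$\|n\|\le B\cosh w,\qquad \|\partial_x^in\|\le Bw^{i-1}\cosh w,\qquad\|\partial_x^iZ\|\le w^i\cosh w .$$
Thus $u$ and its $x$-derivatives are bounded in terms of $B$ and $\gamma$ alone. In the linear case, $u$ has operator norm at most $B$.

Proceeding through the network, all activations on $\mathcal Z\times[0,1]$ therefore lie in a compact set independent of $m$. The chain rule gives finite constants in (2) that are independent of $m$.

For the corollary, choose the scales in the order of the sites. Once the budgets and temperatures of earlier sites are fixed, the input of $W_s$ has a bound $r_s$ independent of $m$. Let site $s$ read this input divided by $r_s$, and set $A_s=r_s\|\Delta W_s\|_*$. This determines $B_s$ and $\gamma_s$, so the definitions are not circular. The chain rule gives
$$\partial_\alpha R=\sum_s\langle G_s,r_s\Delta W_s\rangle .$$
Duality of the nuclear and operator norms yields (3) with $\varepsilon_0=0$. Since $u=0$ at $z=0$, the corollary follows from Theorem 2.

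### B.2 Prompt curvature controls the weight gradient

**Lemma (curvature certificate).** *Let $m$ be as in Theorem 2. Suppose $z\in\mathcal Z$ and $\nabla_z^2F(z,\alpha)\succeq-\tau I$. Put $\lambda_s=\psi'(N_s-\zeta-(1-\alpha)A_s)$. Then*
$$\|G_s\|_{\rm op}\le\lambda_s+\tau+E_s,\qquad E_s=\begin{cases}L(32B_s+10w_s\sinh w_s)/m&\text{for softmax prompts},\\ \beta N_s/(m-1)&\text{in the linear case}.\end{cases}$$

**Proof.** Fix a site and drop its index. Choose unit vectors $a,b$ with $b^\top Ga=-\|G\|_{\rm op}$. Let $c\in\mathbb R^m$ be a unit vector satisfying
$$\sum_jc_j(a\cdot k_j+b\cdot v_j)=0. \tag{6}$$
Move the tokens along $(k_j+rc_ja,\ v_j+rc_jb)$, and denote derivatives at $r=0$ by dots. The direction has squared norm $2$. By (6), $\dot N=0$ and $\ddot N=2$, so the penalty has second derivative $2\lambda$. The reads at this site do not change. The Hessian assumption therefore gives
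$$-2\tau\le R'[\ddot u]+R''[\dot u,\dot u]+2\lambda . \tag{7}$$

*Linear case.* Put $\bar k=\sum_jc_jk_j$ and $\bar v=\sum_jc_jv_j$. Then $\ddot u=2ba^\top$ and $\dot u=b\bar k^\top+\bar va^\top$. Equation (6) says $a\cdot\bar k=-b\cdot\bar v$, so
$$\|\dot u\|_F^2=\|\bar k\|^2+\|\bar v\|^2+2(a\cdot\bar k)(b\cdot\bar v)\le\|\bar k\|^2+\|\bar v\|^2 .$$
There are $m-1$ orthonormal solutions $c$ of (6). By Bessel's inequality, the right side sums to at most $2N$ over them. One of them therefore has $\|\dot u\|_F^2\le2N/(m-1)$. Substituting into (7) proves the claim.

*Softmax case.* Put $\xi=w\sinh w/m\le\frac12$ and $\rho^2=4B/m$. Then
$$\rho^2/\gamma^2=2w^2/m\le2\xi\le1 .$$
The two smallest vectors $(k_j,v_j)$ have total squared norm at most $\rho^2$. Choose a unit solution $c$ of (6) supported on these two indices.

Fix $\|x\|\le1$ and put $t_j=k_j\cdot x/\gamma$. Over all indices, $\sum_jt_j^2\le w^2$ and $|\sinh t_j|\le|t_j|\sinh w/w$. Using $\cosh t-1\le t\sinh t$, we get
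$$0\le Z-1\le\xi,\qquad\|u\|\le B\sinh w/w\le\gamma^2m\xi .$$
On the two chosen indices, $\sum t_j^2\le\rho^2/\gamma^2\le1$. There we have $|\sinh t_j|\le1.2|t_j|$, $\cosh t_j\le1.6$, and $\cosh t_j-1\le t_j^2$. Differentiation gives
$$\dot n=\gamma b\sum_jc_j\sinh t_j+(a\cdot x)\sum_jc_jv_j\cosh t_j,\qquad \dot Z=\frac{a\cdot x}{m\gamma}\sum_jc_j\sinh t_j,$$
$$\ddot n=2(a\cdot x)\,b\sum_jc_j^2\cosh t_j+\frac{(a\cdot x)^2}{\gamma}\sum_jc_j^2v_j\sinh t_j,\qquad\ddot Z=\frac{(a\cdot x)^2}{m\gamma^2}\sum_jc_j^2\cosh t_j .$$
It follows that
$$\|\dot n\|\le2.8\rho,\qquad|\dot Z|\le\frac{1.2\rho}{m\gamma^2},\qquad\|\ddot n-2(a\cdot x)b\|\le\frac{3.2\rho^2}{\gamma^2}\le6.4\xi,\qquad|\ddot Z|\le\frac{1.6}{m\gamma^2}.$$
From $Z\dot u=\dot n-u\dot Z$, we obtain $\|\dot u\|\le2.8\rho+1.2\xi\rho\le4\rho$. Differentiating again,
$$Z\big(\ddot u-2(a\cdot x)b\big)=\big(\ddot n-2(a\cdot x)b\big)-2\dot u\dot Z-u\ddot Z-2(Z-1)(a\cdot x)b .$$
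Since $m\ge2$, the four terms on the right have norms at most $6.4\xi$, $9.6\xi$, $1.6\xi$, and $2\xi$. Hence $\|\ddot u-2ba^\top\|_\infty\le20\xi$. Now (2) and (7) give
$$-2\tau\le-2\|G\|_{\rm op}+20L\xi+16L\rho^2+2\lambda ,$$
which is the claim. □

### B.3 The budget pays for the withdrawal

**Proof of Theorem 2.** Put $f_k=F(z_k,\alpha_k)$. The initial penalty is zero, so $f_0=R(z_0,1)$. We prove $f_k\le M$ by induction.

Suppose $f_k\le M$. By (5), $F(z_{k+1},\alpha_k)\le M$. Every term in (4) is nonnegative and $\psi(\zeta)=M$, so
$$N_s(z_{k+1})\le2\zeta+kA_s/K\le B_s . \tag{8}$$
The lemma therefore applies at $(z_{k+1},\alpha_k)$. Let $E_{s,k}$ denote $E_s$, with $N_s$ replaced by $2\zeta+kA_s/K$ in the linear case. Differentiating (4) and using (3),
$$-\partial_\alpha F=-\partial_\alpha R-\sum_sA_s\lambda_s\le\varepsilon_0+\sum_sA_s\big(\|G_s\|_{\rm op}-\lambda_s\big)\le\varepsilon_0+\sum_sA_s(E_{s,k}+\tau).$$
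The multipliers $\lambda_s$ cancel, however large they are. This is the purpose of growing the budget at rate $A_s$.

Hold $z_{k+1}$ fixed and decrease $\alpha$ to $\alpha_{k+1}$. The arguments of $\psi$ stay at most $\zeta$, so $\psi''\le6M/\zeta^2$. Thus
$$\partial_\alpha^2F\le H+6M\zeta^{-2}\sum_sA_s^2\le K\varepsilon .$$
Taylor's theorem and $\tau\sum_sA_s\le\varepsilon/2$ give
$$f_{k+1}\le F(z_{k+1},\alpha_k)+\Delta_k\le f_k+\Delta_k,\qquad \Delta_k=\frac1K\Big(\varepsilon_0+\varepsilon+\sum_sA_sE_{s,k}\Big). \tag{9}$$
The numbers $\Delta_k$ are nonnegative and sum to at most $\varepsilon_0+\varepsilon+\mathcal E$. In the linear case this uses $K^{-1}\sum_{k<K}k/K\le\frac12$. Summing (9) gives $f_{k+1}\le M$ and completes the induction. Finally, $R(z_K,0)\le f_K\le M$.

It remains to construct a sequence satisfying (5). While the Hessian condition fails, choose a unit direction $e$ with $e^\top\nabla_z^2F\,e\le-\tau/2$, signed so that $\nabla_zF\cdot e\le0$. A step of length $\tau/\Lambda\le1$ changes $F$ by at most
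$$-\frac\tau4\Big(\frac\tau\Lambda\Big)^2+\frac\Lambda6\Big(\frac\tau\Lambda\Big)^3=-\frac{\tau^3}{12\Lambda^2}.$$
Every iterate has $F\le M$ and so remains in $\mathcal Z$. By (9) and $F\ge0$, the total decrease over all stages is at most $f_0+\sum_k\Delta_k\le M$. This proves the step count. Any other steps that do not increase $F$ may be interleaved. □

### B.4 Optimality

**Proof of Proposition 3.** The input consists of the tokens $e_1,\dots,e_D\in\mathbb R^D$. The output is the matrix $U$ with columns $We_i+u(e_i)$, and the loss is $\frac\beta2\|U-\frac AmI\|_F^2$. Take $W_0=0$ and $W_{\rm FT}=\frac ADI$, a point on the gradient-flow trajectory from $W_0$. The sharpness is $\beta$, the cost is $A$, the residual is zero, and
$$R_{\rm FT}=\frac\beta2\Big(\frac{DA^2}{m^2}-\frac{2A^2}m+\frac{A^2}D\Big).$$
At $\alpha=0$, the columns of $U$ lie in the span of $v_1,\dots,v_m$. By the Eckart–Young theorem, $R(z,0)\ge\frac\beta2(D-m)A^2/m^2$. Subtracting gives the claim. □

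## C PROOFS OF THE SEPARATIONS

### C.1 Frozen-backbone training

**Proof of Theorem 4.** The weights are a matrix $W\in\mathbb R^{D\times D}$ acting on the tokens $e_1,\dots,e_D$, and a $D\times1$ matrix acting on the constant $1$. Both are zero at $\theta_0$. Let $U\in\mathbb R^{D\times D}$ and $q\in\mathbb R^D$ be their outputs, including the prompts.

Fix a smooth nonincreasing function $\kappa$ equal to $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. The task is a uniform unit vector $\omega\in\mathbb R^D$. With $t=D\|U-I/D\|_F^2$, its risk is
$$R=1-\kappa(\|q-\omega\|^2)+D^{-2}\big[t+2-\kappa(t)\,(1+\tanh(\omega\cdot q))\big]\ge0 .$$

(a) We have $\partial_tR\ge D^{-2}$ and $\|\nabla_Wt\|_F^2=4Dt$. Under gradient flow, $W$ therefore moves along the segment from $0$ to $I/D$, and $\dot t\le-4t/D$. Since $t$ starts at $1$, we have $\kappa(t)=1$ from time $D$ onward.

The vector $q$ has the form $r\omega$, with $\dot r\ge D^{-2}\kappa(t)\,\mathrm{sech}^2r$ for $r\le1$. Since $\mathrm{sech}^2r\ge\frac12$ on $[0,\frac12]$, it reaches $r=\frac12$ by time $D+D^2$. Stop there. The risk is at most $3/D^2$, and both updates have nuclear norm at most one.

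(b) Take $A_1=A_2=\zeta=1$ and the default temperature. On $\mathcal Z\times[0,1]$, the columns of $U$ have norm $O(1)$. A perturbation with $\|f\|_\infty\le1$ changes $U$ by at most $\sqrt D$ in Frobenius norm. Hence the first two variations of $t$ are $O(D^2)$.

Wherever $\kappa'(t)$ or $\kappa''(t)$ is nonzero, we have $t\le\frac12$, and the first variation of $t$ is at most $2D$. The first two variations of $\kappa(t)$ are therefore also $O(D^2)$. The factors depending on $q$ have bounded derivatives. Thus $L$ and $H$ are $O(1)$, and $\Lambda$ is polynomial in $D$ and $m$. Theorem 2 gives the claim.

(c) At $\theta_0$, every prompt with $m\le D/2$ has $\operatorname{rank}U\le D/2$, and hence $t\ge\frac12$. On all such prompts,
$$R(z,0)=1-\kappa(\|q-\omega\|^2)+D^{-2}(t+2).$$
Unless $\|q-\omega\|^2<\frac12$, the value and all derivatives agree with those of $1+D^{-2}(t+2)$. This function is at least $1$ and does not involve $\omega$.

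The exceptional event forces $q\ne0$ and $\omega\cdot q/\|q\|>1/\sqrt2$. For a unit vector $e$ and $0\le a<1$, the cap $\{\omega:\omega\cdot e\ge a\}$ has measure at most $e^{-Da^2/2}$ (Ball, 1997, Lemma 2.2). For fixed $q$, the event thus has probability at most $e^{-D/4}$.

Run the algorithm on the function that does not involve $\omega$. Its $Q$ queries and its output are then independent of $\omega$. By a union bound, none is exceptional except with probability $(Q+1)e^{-D/4}$. When none is exceptional, the real run is identical and its output has risk at least $1$. □

### C.2 Skipped and reordered stages

**Proof of Theorem 5.** Put $r_j(\alpha)=\mathrm{ramp}(J\alpha-j+1)$. Since all entries of $X$ and $\omega$ are binary,
$$g_\alpha=\sum_jr_j(\alpha)\,\omega^j\cdot x^j,\qquad y\,e^{i\pi g_\alpha}=\prod_je^{i\pi(r_j(\alpha)-1)\,\omega^j\cdot x^j}. \tag{10}$$

(a) At most one $r_j'(\alpha)$ is nonzero. Hence $\partial_\alpha g_\alpha$ is a linear function of the read $X/\sqrt{Jd}$, with norm $O(J^{3/2}d)$. So (3) holds with $A=O(J^{3/2}d)$ and $\varepsilon_0=0$. We may take $L=\pi^2$ and $H=O(J^2d^2)$.

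Use $z_0=0$, $\zeta=1$, and the default temperature. Within distance one of $\mathcal Z$, attention logits have absolute value at most $2$. The first three derivatives of $u$ in $z$ are therefore polynomially bounded, and so is $\Lambda$. Theorem 2 reaches risk $\varepsilon$ with polynomially many tokens, stages, and steps. The classifier is the sign of the real part of the output. A misclassified example has loss at least one, so the error is also at most $\varepsilon$.

Each entry of the gradient or Hessian of $R$ is a polynomially bounded multiple of a risk query. For a small enough inverse-polynomial $\nu$, with probability at least $0.99$, all Hessian estimates have operator error at most $\tau/4$ and all gradient estimates have error at most $\tau^2/(24\Lambda)$.

End a stage when the estimated least eigenvalue is at least $-3\tau/4$. This certifies the Hessian condition in (5). Otherwise, the estimated eigenvector has true curvature at most $-\tau/2$. Signing it by the estimated gradient, the step of Appendix B.3 still decreases $F$ by at least $\tau^3/(24\Lambda^2)$. This proves (a).

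*A coupling estimate.* Put $\chi_j(X)=(-1)^{\omega^j\cdot x^j}$. If $|\varphi_1|\le1$ and $\varphi_1$ is independent of the uniform string $\omega^j$, Parseval's identity and Cauchy–Schwarz give
$$\mathbb E_{\omega^j}\big|\mathbb E_X[\varphi_1(X)\chi_j(X)]\big|\le2^{-d/2}. \tag{11}$$
Two Gaussians of variance $\nu^2$ whose means differ by $a$ have total variation distance at most $|a|/(2\nu)$. Suppose a simulated oracle, with the same noise, omits only a term of the form (11) from each answer. Then the real and simulated runs can be coupled to agree except with probability $Q2^{-d/2}/(2\nu)$.

If the simulated classifier $\hat y$ is independent of $\omega^j$ given the other blocks, (11) also applies to $\mathbb E[y\hat y]$. Success requires $\mathbb E[y\hat y]\ge2\nu$, which by Markov's inequality has probability at most $2^{-d/2}/(2\nu)$. These two probabilities sum to $p$.

(b) Fix $j$ and condition on all other blocks of $\omega$. For $\alpha\notin I_j$, we have $r_j(\alpha)\in\{0,1\}$. Both $y$ and $e^{i\pi g_\alpha}$ then depend on $\omega^j$ only through $\chi_j(X)$. The integrand of any data query, or of any query outside $I_j$, therefore has the form $\varphi_0(X)+\varphi_1(X)\chi_j(X)$ with $|\varphi_1|\le1$.

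Let the simulator answer $\mathbb E\varphi_0$ plus noise, and stop at the first query in $I_j$. Its transcript is independent of $\omega^j$. By the coupling estimate, the learner succeeds without querying $I_j$ with probability at most $p$. Summing over $j$ proves (b).

(c) The simulator keeps a counter $j$, initially $J$, and knows only $\omega^{j+1},\dots,\omega^J$. When a risk query falls in $I_j$, it reads $\omega^j$ and decreases $j$ by one before answering. It stops if $j=0$, which happens exactly when the queries contain the stated subsequence. While $j\ge1$, each query falls into one of three cases after the counter is updated.

1. *A risk query with $\alpha\ge j/J$.* Here $r_l=1$ for all $l\le j$. By (10), the answer involves only known blocks, and the simulator uses its true mean.
2. *A risk query with $\alpha\le(j-1)/J$.* Here $r_j=0$. By (10), the integrand is $\chi_j$ times a function bounded by one that does not involve $\omega^j$. The simulator uses mean zero.
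3. *A data query.* Write its integrand as $\varphi_0(X)+\varphi_1(X)y$. The simulator uses mean $\mathbb E\varphi_0$.

Given the simulated history, the blocks $\omega^1,\dots,\omega^j$ remain independent and uniform. Conditioning also on every block except $\omega^j$ shows that each omitted term satisfies (11). The same holds for the final correlation if the run ends with $j\ge1$. The coupling estimate bounds the probability of success without the ordered subsequence by $p$. □
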